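# The Best Augmentation Parameter Can Be Learned from the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When the test inputs of a regression problem are known, the augmented error uses them to improve on least squares. The improvement has been guaranteed when an augmentation parameter is chosen with knowledge of the target and the noise level. We choose the parameter from the data. For Gaussian noise, our choice is never worse than least squares, for any exchangeable inputs. For standard random inputs, it recovers a fraction of the best possible improvement that tends to one as the dimension grows. This holds uniformly over all targets and noise levels, even with a single test input. We also correct the known approximate formula for the best parameter.

## 1 Introduction

We study the augmented solution of Cataltepe and Magdon-Ismail [3], which modifies least squares through the test inputs and a parameter $\alpha$. Their Theorem 1 says that, under a trace condition, some $\alpha\ne0$ lowers the expected test error, and their Theorem 2 approximates the best $\alpha$. Both values of $\alpha$ depend on the unknown target and noise level. The data-driven choice in [3] is supported only by experiments.

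Our main result, Theorem 4, removes this dependence and gives up only a vanishing fraction of the improvement. The bound is relative to the improvement itself. This matters because the improvement becomes negligible next to the test error when the signal is strong or the samples are large. In those cases even least squares matches the best test error to first order.

The closest previous result is due to Yuval and Rosset [13]. For the same estimator, up to a centering term, they show that the best $\alpha$ lies in $(0,1)$ when the input distribution is known, and they discuss unlabeled samples larger than the training set. They tune this estimator empirically. For a simpler linear mixture they analyze a plug-in choice when dimension and sample size grow proportionally. In that limit, Dang, Patil and Rinaldo [4] consistently tune another linear mixture using additional labels. For Gaussian inputs, Baranchik [1] and Dicker [5] improve on least squares by scalar shrinkage, without test inputs. The model for a relative guarantee is the estimator of James and Stein [7], which recovers at least a fraction $(1-2/d)^2$ of the gain of the best scalar shrinkage of a normal mean. We know of no such guarantee for the augmented solution, whose error is not quadratic in $\alpha$. As in Brown's ancillarity paradox [2], our guarantees hold on average over the inputs.

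Section 2 defines the problem, and section 3 averages the test error over splits of the inputs. Section 4 finds the sign and size of the best parameter. Section 5 gives our method and the main theorem, and section 6 extends them. The longer proofs are in the appendix.

## 2 The Augmented Error and Its Gain

Let $X_{d\times N}$ and $Y_{d\times M}$ hold the training and test inputs, with $M\ge1$. The training outputs are $\mathbf f=X^T\mathbf w^*+\mathbf e$. The noise is independent of the inputs and has mean zero and covariance $\sigma^2I$, with $\sigma>0$. Put
$$S=\frac{XX^T}{N},\qquad T=\frac{YY^T}{M},\qquad D=T-S,\qquad S_\alpha=S+\alpha D .$$
Throughout, the $n=N+M$ inputs are exchangeable and $S$ is almost surely invertible.

The **augmented error** of $\mathbf w$ is its training error plus $\alpha\,\mathbf w^TD\mathbf w$. We take $0\le\alpha<1$, the range in which it is strictly convex whatever the test inputs are. Its minimizer is the **augmented solution** $\mathbf w_\alpha=S_\alpha^{-1}S\mathbf w_0$, where $\mathbf w_0$ is the least squares solution.

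The **test error** is $E(\mathbf w)=(\mathbf w-\mathbf w^*)^TT(\mathbf w-\mathbf w^*)$. The **gain** of a fixed or data-dependent $\alpha$ is
$$\Delta(\alpha)=\mathbb E\,[E(\mathbf w_0)-E(\mathbf w_\alpha)],$$
where the expectation is over inputs and noise. We write
$$p=\frac Nn,\qquad q=\frac Mn,\qquad \eta=\frac dN+\frac dM,\qquad\kappa=1+\eta .$$

We call the inputs **standard** if they are i.i.d. with an unknown covariance $\Sigma\succ0$, and the coordinates of $\Sigma^{-1/2}\mathbf x$ are i.i.d. from a fixed centered sub-Gaussian law with bounded density. Centered Gaussian inputs are an example. The positive constants $c,C,c_0,c_1,L_0$ depend only on this law.

## 3 Averaging over Rotations of the Inputs

The distribution of the inputs is unchanged if we first draw a list of $n$ inputs, the **pool**, then apply a uniformly random cyclic shift, and then train on the first $N$. We call the shifts **rotations** and write $\langle\cdot\rangle$ for the average over all $n$ of them. These averages require no labels.

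The matrix $\hat\Sigma=pS+qT$ is the same for every rotation. Replace each input $\mathbf x$ by $\hat\Sigma^{-1/2}\mathbf x$, and $\mathbf w^*$ by $\theta=\hat\Sigma^{1/2}\mathbf w^*$. Test errors do not change, and now
$$S=I-qD,\qquad T=I+pD,\qquad \langle S\rangle=\langle T\rangle=I,\qquad\langle D\rangle=0 .$$
For a given rotation these matrices are all functions of $D$. They commute, and inequalities between them can be checked on eigenvalues.

Let $s^2=\sigma^2/N$ and $g=\alpha DS_\alpha^{-1}$, so that $\mathbf w_\alpha=(I-g)\mathbf w_0$. The vector $\epsilon=\mathbf w_0-\theta$ has covariance $s^2S^{-1}$, and
$$E(\mathbf w_0)-E(\mathbf w_\alpha)=\epsilon^TT(2g-g^2)\epsilon+2\epsilon^TTg(I-g)\theta-\theta^TTg^2\theta. \tag{1}$$
Given the pool, the gain of a fixed $\alpha$ is therefore
$$G(\alpha)=s^2v(\alpha)-\theta^TK_\alpha\theta, \tag{2}$$
where
$$K_\alpha=\langle Tg^2\rangle,\qquad J_\alpha=\langle TS^{-1}g\rangle,\qquad v(\alpha)=2\operatorname{tr}J_\alpha-\langle\operatorname{tr}TS^{-1}g^2\rangle .$$

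**Lemma 1:** In the positive semidefinite order, $g^2$ is nondecreasing in $\alpha$ and $J_\alpha/\alpha$ is nonincreasing. With $H=(1-\alpha)S+qT$,
$$J_\alpha=\alpha\langle D^2HS^{-1}S_\alpha^{-1}\rangle\succeq0. \tag{3}$$

**Proof:** The two derivatives are $2\alpha D^2SS_\alpha^{-3}$ and $-\langle TD^2S^{-1}S_\alpha^{-2}\rangle$. For (3), subtract $\alpha\langle D\rangle=0$ from $J_\alpha$ and use $T-SS_\alpha=DH$. $\square$

## 4 Sign and Size of the Best Parameter

In [3] the helpful $\alpha$ can have either sign, and a trace condition is needed. After averaging over rotations, a small positive $\alpha$ always helps, unless $\mathbf w_\alpha$ is identically $\mathbf w_0$.

**Theorem 1:** If $D\neq0$ for some rotation, then $G(\alpha)>0$ whenever $0<\alpha\le\frac12$ and $2\alpha\|\theta\|^2<qs^2$.

**Proof:** Here $2H\succeq pS+qT=I$, so $2HS_\alpha-\alpha T\succeq(1-\alpha)S$. By (3), $v(\alpha)\ge\frac\alpha2\langle\operatorname{tr}D^2S_\alpha^{-2}\rangle$. Since $T\preceq I/q$, we also have $\theta^TK_\alpha\theta\le\alpha^2\|\theta\|^2\langle\operatorname{tr}D^2S_\alpha^{-2}\rangle/q$. $\square$

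Next we find the best parameter for large samples. The dimension may be fixed or growing.

**Theorem 2:** Let the inputs be standard and let $\eta\to0$. Then $\Delta$ eventually attains its maximum on $[0,1)$. Uniformly in $d$, $\Sigma$, $\mathbf w^*$ and $\sigma$, every maximizer satisfies
$$\alpha^*=(1+o(1))\,\frac{N+2M}{N+M}\cdot\frac{d\sigma^2}{N\,\mathbf w^{*T}\Sigma\mathbf w^*+3d\sigma^2}. \tag{4}$$

**Proof:** See the appendix. $\square$

The approximation in [3] is $d\sigma^2/(N\mathbf w^{*T}\Sigma\mathbf w^*)$, for $\Sigma$ a multiple of $I$. Formula (4) differs from it in two ways:

- The first factor lies between 1 and 2. It appears in the appendix of [3] but is then dropped, which is valid only if $M/N\to0$.
- The term $3d\sigma^2$ keeps $\alpha^*$ below $2/3+o(1)$, however weak the signal is.

## 5 A Method That Attains the Best Gain

Now let the noise be Gaussian, with $\sigma$ unknown, and let $m=N-2d\ge1$. For $L\ge2$, call the pool **$L$-regular** if
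$$S\succeq I/L\ \text{ and }\ \|D\|\le L\sqrt{\eta\kappa}\ \text{ for every rotation},\qquad \langle\operatorname{tr}D^2\rangle\ge d\eta/L. \tag{5}$$

We would like to maximize an estimate of (2). But (2) is an average over rotations, and an $\alpha$ computed from $\mathbf w_0$ depends on which rotation occurred. We remove this dependence by adding noise to $\mathbf w_0$ until its covariance is the same for all rotations. Whitening least squares by added noise appears in Li and Fithian's account of knockoffs [9], and is related to data fission [8]. The method is as follows.

1. If the pool is not $L$-regular, return $\hat\alpha=0$.
2. Take the coordinates of $\mathbf f/\sqrt N$ along an orthonormal basis of the null space of $X$. Let $\mathbf r$ hold the first $d$ of them, and let $\hat s^2$ be the mean square of the other $m$.
3. Put $\mathbf z=\mathbf w_0+(LI-S^{-1})^{1/2}\mathbf r$.
4. Return the smallest maximizer $\hat\alpha$, over $[0,1-1/L]$, of
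$$\hat G(\alpha)=\hat s^2\big(v(\alpha)+L\operatorname{tr}K_\alpha\big)-\mathbf z^TK_\alpha\mathbf z .$$

The accuracy of the method is governed by
$$\delta=\frac{\log(d+3)}{\sqrt d}+\frac1{\sqrt m}.$$

**Theorem 3:** There is an absolute constant $a\ge1$ with the following property. For every $L\ge2$, every $L$-regular pool, and all $\mathbf w^*$ and $\sigma$, the gain of $\hat\alpha$ given the pool is at least
$$(1-L^a\delta)\,G^*,\qquad\text{where } G^*=\max_{0\le\alpha\le1-1/L}G(\alpha).$$

**Proof:** See the appendix. $\square$

Our main theorem fixes $L$ as a function of $d$ and $N$ alone.

**Theorem 4:** Use the method with $L=\delta^{-1/(a+1)}$, and set $\hat\alpha=0$ if $L<2$.

**(a)** For any exchangeable inputs and all $\mathbf w^*$ and $\sigma$, we have $\mathbb E\,E(\mathbf w_{\hat\alpha})\le\mathbb E\,E(\mathbf w_0)$.

**(b)** If the inputs are standard and $\max(N/M,\,M/N)\le e^{c_0d}$, then for all $\Sigma$, $\mathbf w^*$ and $\sigma$,
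$$\Delta(\hat\alpha)\ \ge\ \Big(1-\frac CL\Big)\sup_{0\le\alpha<1}\Delta(\alpha). \tag{6}$$
If also $L\ge C$, then
$$\Delta(\hat\alpha)\ \ge\ c\,\min(\eta,1)\,\frac{d\sigma^2}{N}\cdot\frac{d\sigma^2}{N\,\mathbf w^{*T}\Sigma\mathbf w^*+d\sigma^2}\ >0. \tag{7}$$

**Proof:** If $L\ge2$ and the pool is $L$-regular, Theorem 3 gives a conditional gain of at least $(1-1/L)G^*\ge0$. Otherwise the conditional gain is zero. This proves (a). Part (b) is proved in the appendix. $\square$

The factor in (6) tends to one whenever $d$ and $N-2d$ tend to infinity. In particular:

- The signal-to-noise ratio may vanish or diverge at any rate.
- The sample sizes may be proportional to $d$ or arbitrarily larger.
- The test set may be smaller than the dimension, down to $M=1$.

## 6 Extensions

If $\sigma$ is known, we can draw $\mathbf r$ from $\mathcal N(0,s^2I)$, put $\hat s=s$, and drop $1/\sqrt m$ from $\delta$. The same proofs then give Theorems 3 and 4(a) for all $N\ge d$. They give Theorem 4(b) for $N\ge(1+\gamma)d$, with constants depending also on $\gamma>0$.

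Theorem 4 also holds when $\mathbf e$ is a Gaussian vector times an independent positive scale with finite second moment, as for multivariate $t$ noise. We apply the theorem given the scale and then average. This works because the gain of a fixed $\alpha$ is affine in $\sigma^2$ and the bound (7) is convex in $\sigma^2$.

## 7 Conclusions and Open Problems

In high dimension, the augmented solution can be tuned from the data almost as well as with knowledge of the target, and with no loss against least squares. We have not computed the exponent $a$, so we make no claim of a gain at moderate $d$. The comparison is with augmented solutions, and other estimators may do better. Unknown $\sigma$ with $N\le2d$ remains open, as do general noise and nonlinear hypotheses.

## Appendix

We rescale the outputs so that $s=1$.

### Proof of Theorem 3

Fix the pool. Write $A\lesssim B$ if $A\le L^kB$ for an absolute constant $k$, using the semidefinite order for matrices. The symbols $\asymp$ and $O(\cdot)$ hide the same factors. Since $L\ge2$, they also absorb absolute constants. Let $\ell=\log(d+3)\ge\log(1+\kappa)$.

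**Step 1: matrix estimates.** Since $q\eta=d/N\le1$, condition (5) gives $\|qD\|\le\sqrt2L$. Hence $S\asymp I$, $\|D\|\lesssim\kappa$ and $\langle TD^2\rangle\lesssim\eta\kappa I$. Also $\langle D^2\rangle\lesssim\eta I$. This is immediate if $\eta\le1$, and otherwise follows from $D^2\preceq T^2+S^2\lesssim\kappa T+S$. Define
$$J=\langle TDS^{-2}\rangle,\qquad K=\langle TD^2S^{-2}\rangle,\qquad V=\operatorname{tr}J,\qquad\beta=\theta^TK\theta,$$
$$b(\alpha)=\theta^TK_\alpha\theta,\qquad u=u(\alpha)=\min(\alpha,1/\kappa),\qquad h=\frac V{\beta+\kappa V}.$$
Letting $\alpha\to0$ in (3) gives $J=\langle D^2(I+qS)S^{-2}\rangle\asymp\langle D^2\rangle$. Thus
$$V\asymp d\eta,\qquad\|K\|\lesssim\eta\kappa,\qquad\kappa h\le1,\qquad\beta\le V/h.$$

Lemma 1 gives $\operatorname{tr}J_\alpha\le\alpha V$, and $g\preceq I$ gives $\operatorname{tr}J_\alpha\le Ld$. Moreover $S_\alpha\lesssim(1+\kappa\alpha)S$. Since $\min(\alpha\eta,1)\le2\eta u$, for all $\alpha\in[0,1)$ we get
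$$\operatorname{tr}J_\alpha\lesssim d\eta u,\qquad b(\alpha)\gtrsim u^2\beta. \tag{8}$$
These two bounds do not use the last condition in (5).

For the rest of this proof $\alpha\le1-1/L$. Then $S_\alpha\asymp I+\alpha T$, $|g|\lesssim I$ and $|g|\lesssim\alpha|D|$. Differentiation gives
$$v'=2\langle\operatorname{tr}TDSS_\alpha^{-3}\rangle,\qquad K_\alpha'=2\alpha\langle TD^2SS_\alpha^{-3}\rangle.$$
Since $S^3S_\alpha^{-3}=(I-g)^3=I+O(\alpha|D|)$,
$$v'=2V+O(\kappa\alpha V),\qquad \pm(K_\alpha'-2\alpha K)\lesssim\kappa\alpha^2K,\qquad K'_\alpha\lesssim\alpha K. \tag{9}$$
Integrating,
$$G(\alpha)\ge2V\alpha-O\big(\alpha^2(\beta+\kappa V)\big). \tag{10}$$
Taking $\alpha=h/L^k$ with $k$ a large absolute constant shows that $G^*\gtrsim Vh$. It therefore suffices to prove that the gain of $\hat\alpha$ is at least $G^*-O(\delta Vh)$.

Let $A_\alpha=\langle T(S^{-2}-S_\alpha^{-2})\rangle$, so that $A_\alpha'=2\langle TDS_\alpha^{-3}\rangle$. We claim that
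$$\|K_\alpha'\|+\|A_\alpha'\|\lesssim\frac\eta{1+\kappa\alpha}. \tag{11}$$
If $\eta\le1$, then $K_\alpha'\lesssim\langle D^2\rangle$. Also $A_\alpha'=2\langle D(TS_\alpha^{-3}-I)\rangle$, because $\langle D\rangle=0$, and $TS_\alpha^{-3}-I=O(|D|)$. This gives (11). If $\eta>1$, use $|D|S_\alpha^{-1}\lesssim\min(\kappa,1/\alpha)I$ and $\langle T\rangle=I$.

From (11) and $|g|\lesssim I$ we get $\|K_\alpha\|\lesssim\min(\alpha\eta,1)$. Together with (8), this gives
$$\|K_\alpha\|\lesssim\eta u,\qquad |v(\alpha)|+\operatorname{tr}K_\alpha\lesssim Vu. \tag{12}$$

**Step 2: an exact expression for the gain.** Write $\omega=\hat s^2$ and $\mathbf z=\theta+\sqrt L\,\xi$. Given any rotation, $\xi\sim\mathcal N(0,I)$ and $\omega\sim\chi^2_m/m$ are independent. So $(\xi,\omega)$, which determines $\hat\alpha$, is independent of the rotation.

Given the rotation, $\xi$ and $\omega$, the vector $\epsilon$ has mean $L^{-1/2}S^{-1}\xi$ and covariance $S^{-1}-S^{-2}/L$. Take this conditional expectation in (1) and average over rotations. The gain of $\hat\alpha$ is then $\mathbb E\,\Gamma(\hat\alpha)$, where
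$$\Gamma(\alpha)=G(\alpha)+\frac{\xi^TA_\alpha\xi-\operatorname{tr}A_\alpha}L+\frac2{\sqrt L}\,\xi^TB_\alpha\theta,\qquad B_\alpha=\alpha\langle TDS_\alpha^{-2}\rangle. \tag{13}$$
On the other hand,
$$\hat G(\alpha)=G(\alpha)+(\omega-1)(v+L\operatorname{tr}K_\alpha)-L(\xi^TK_\alpha\xi-\operatorname{tr}K_\alpha)-2\sqrt L\,\xi^TK_\alpha\theta. \tag{14}$$
Thus $\hat G$ is unbiased for $G$, and $\mathbb E\,\hat G(\hat\alpha)\ge G^*$. It remains to show that each of the five error terms in (13) and (14), evaluated at $\hat\alpha$, has expectation $O(\delta Vh)$.

**Step 3: the size of $\hat\alpha$.** Write $\xi^TK\theta=\xi_0\|K\theta\|$ with $\xi_0$ standard normal. Put $Z=1+\omega+\|\xi\|^2/d+|\xi_0|$, whose eighth moment is bounded by an absolute constant. Let $\hat u=u(\hat\alpha)$.

Since $\hat G(\hat\alpha)\ge\hat G(0)=0$, (12) gives $\mathbf z^TK_{\hat\alpha}\mathbf z\lesssim\omega V\hat u$. Hence
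$$b(\hat\alpha)\le2\mathbf z^TK_{\hat\alpha}\mathbf z+2L\,\xi^TK_{\hat\alpha}\xi\lesssim ZV\hat u.$$
By (8), $\hat u\beta\lesssim ZV$. Since also $\hat u\kappa V\le V$,
$$\hat u\lesssim Zh,\qquad b(\hat\alpha)\lesssim Z^2Vh. \tag{15}$$

Let $\pi(\alpha)=\mathbb P(\hat\alpha\ge\alpha)^{1/2}$. Both $u$ and $b$ are nondecreasing, so Markov's inequality gives $\pi\lesssim\min\{1,(h/u)^4,(Vh/b)^2\}$. With all integrals restricted to $[0,1-1/L]$, it follows that
$$\int\frac{\pi\,d\alpha}{1+\kappa\alpha}\lesssim h\ell,\qquad\int b'\pi\,d\alpha\lesssim Vh,\qquad\int_0^{1/\kappa}\alpha\pi\,d\alpha\lesssim h^2. \tag{16}$$
For a random piecewise smooth continuous function $U$ with $U(0)=0$, the Cauchy–Schwarz inequality gives
$$\mathbb E|U(\hat\alpha)|\le\int\big(\mathbb E\,U'(\alpha)^2\big)^{1/2}\,\pi(\alpha)\,d\alpha. \tag{17}$$

**Step 4: four of the error terms.** By (12) and (15), the term containing $\omega-1$ contributes $O(Vh/\sqrt m)$.

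For symmetric $F$, the variance of $\xi^TF\xi$ is at most $2d\|F\|^2$. By (11), (16) and (17), each of the two quadratic terms contributes $O(\sqrt d\,\eta h\ell)=O(Vh\ell/\sqrt d)$.

For $\xi^TK_\alpha\theta$ we use $\|K_\alpha'\theta\|^2\le\|K_\alpha'\|\,b'$. Then (17), Cauchy–Schwarz and (16) bound its contribution by $O\big((\eta h\ell\cdot Vh)^{1/2}\big)=O(Vh\sqrt{\ell/d})$.

**Step 5: the term $\xi^TB_\alpha\theta$.** For strong signals this term is much larger than $Vh$, so we need cancellation in its mean.

If $F_1$ and $F_2$ are functions of $D$, Cauchy–Schwarz gives
$$\|\langle TF_1F_2\rangle\theta\|^2\le\|\langle TF_1^2\rangle\|\;\theta^T\langle TF_2^2\rangle\theta.$$
Since $B_\alpha'=\langle TDS_\alpha^{-2}(I-2g)\rangle$, we obtain three bounds:
$$\|(B_\alpha'-J)\theta\|^2\lesssim\alpha^2\eta\kappa\beta,\qquad\|B_\alpha'\theta\|^2\lesssim b'/\alpha,\qquad\|J\theta\|^2\lesssim\eta\beta/\kappa. \tag{18}$$

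- For the first, take $F_2=DS^{-1}$ and $F_1=S^{-1}\big((I-g)^2(I-2g)-I\big)=O(\alpha|D|)$.
- For the second, take $F_2=DS^{1/2}S_\alpha^{-3/2}$, which leaves $F_1=O(1)$.
- For the third, $F_2=DS^{-1}$ gives $\|J\theta\|^2\lesssim\beta$, which suffices if $\eta>1/(8L^2)$. Otherwise $\|D\|\le1/2$, so $T\succeq I/2$ and $J\lesssim K$. Then $\|J\theta\|^2\le\|J\|\,\theta^TJ\theta\lesssim\eta\beta$.

Apply (17) to $U(\alpha)=\xi^T(B_\alpha-uJ)\theta$. By (16) and (18), the range $\alpha\le1/\kappa$ contributes $O(h^2\sqrt{\eta\kappa\beta})=O(Vh/\sqrt d)$.

The range $1/\kappa<\alpha\le1-1/L$ is empty unless $\kappa<L\eta$. On it $1/\alpha\le2\kappa/(1+\kappa\alpha)$, so it contributes $O\big((Vh\cdot\kappa h\ell)^{1/2}\big)=O(Vh\sqrt{\ell/d})$.

Only $\mathbb E[\hat u\,\xi^TJ\theta]$ is left. We claim that
$$|\hat u-\omega h|\lesssim Z^3h\sqrt{\kappa h}. \tag{19}$$
If $\hat\alpha\ge1/(2\kappa)$, then (15) gives both $Z\kappa h\gtrsim1$ and $|\hat u-\omega h|\lesssim Zh$, and (19) follows.

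Otherwise $\hat\alpha=\hat u$, and this is an interior maximizer because $\hat G'(0)=2\omega V>0$. Put $\zeta=\mathbf z^TK\mathbf z$. By (9),
$$0=\hat G'(\hat\alpha)=2\omega V-2\hat\alpha\zeta+O(\omega\kappa\hat\alpha V+\kappa\hat\alpha^2\zeta).$$
We have $\|K\theta\|^2\lesssim\eta\kappa\beta\lesssim\kappa V^2/h$ and $\xi^TK\xi\lesssim Z\kappa V$. Therefore $\zeta=(V/h)\big(1+O(Z\sqrt{\kappa h})\big)$. Substituting this and using $\hat\alpha\lesssim Zh$ proves (19).

Finally, $\mathbb E[\omega\,\xi^TJ\theta]=0$ by independence. So (18) and (19) give
$$\big|\mathbb E[\hat u\,\xi^TJ\theta]\big|=\big|\mathbb E[(\hat u-\omega h)\,\xi^TJ\theta]\big|\lesssim h\sqrt{\kappa h}\,\sqrt{\frac{\eta V}{\kappa h}}\lesssim\frac{Vh}{\sqrt d}.\qquad\square$$

### Facts about standard inputs

The function $G$ and condition (5) are invariant under invertible linear maps of the inputs, so we take $\Sigma=I$. A superscript $\circ$ marks matrices before the change of coordinates in section 3. We use four published results.

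**(F1)** [12, Theorem 4.6.1] With probability at least $1-2e^{-t^2}$,
$$\Big\|\sum_{i\le j}(\mathbf x_i\mathbf x_i^T-I)\Big\|\le C\big(\sqrt j(\sqrt d+t)+(\sqrt d+t)^2\big).$$

**(F2)** [10, Theorem 1.1] The least singular value of $X^\circ$ is at most $t(\sqrt N-\sqrt{d-1})$ with probability at most $(Ct)^{N-d+1}+e^{-cN}$.

**(F3)** [11, Theorem 1.1] The projection of a row of $X^\circ$ on a fixed $j$-dimensional subspace has density at most $C^j$.

**(F4)** [6] Partial sums $W_j$ of independent vectors in a normed space satisfy $\mathbb P(\max_j\|W_j\|>3t)\le3\max_j\mathbb P(\|W_j\|>t)$.

The $i$th diagonal entry of $(S^\circ)^{-1}$ is $N$ divided by the squared distance from row $i$ of $X^\circ$ to the span of the other rows. With $j=N-d+1$, (F3) shows that this distance is below $t\sqrt j$ with probability at most $(Ct)^j$. Combining this with (F1), for each fixed $k$ and all sufficiently large $N>2d$,
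$$\big(\mathbb E\|(S^\circ)^{-1}\|^k\big)^{1/k}\le C_kd,\qquad\big(\mathbb E\|D^\circ\|^k\big)^{1/k}\le C_k\sqrt{\eta\kappa}. \tag{20}$$
The first bound also holds for $\hat\Sigma^{-1}$.

### Proof of Theorem 4(b)

By part (a), we may assume that $L$ exceeds a large constant. Since $L\le\sqrt d$, the dimension is then large too. Let $\rho=\max(N/M,M/N)$.

**The pool is usually regular.** For $j\in\{N,M\}$, cut the pool into at most $\rho+2$ consecutive blocks of length $j$, the last possibly shorter. A cyclic arc of length $j$ consists of at most three intervals, each inside one block. Apply (F1) with $t=\sqrt d$, and then (F4), to the partial sums in each block. Outside an event of probability $C\rho e^{-d}$, every rotation satisfies
$$\|S^\circ-I\|\le C\sqrt{d/N},\qquad\|T^\circ-I\|\le C\big(\sqrt{d/M}+d/M\big).$$
If $N/d$ exceeds a large constant, this gives $S^\circ\succeq I/2$. Otherwise $n\le C\rho d$, and (F2) with a union bound gives $S^\circ\succeq cI$ for all rotations. Since $\hat\Sigma=\langle S^\circ\rangle$, we also get $cI\preceq\hat\Sigma\preceq CI$.

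The first two conditions of (5) therefore hold, with a constant in place of $L$, on an event $\Omega_1$ with $\mathbb P(\Omega_1^c)\le C\rho d\,e^{-c_1d}$.

Each off-diagonal entry of $D^\circ$ has mean zero, variance $\eta/d$ and fourth moment at most $C(\eta/d)^2$. Entries with disjoint index pairs are independent. The sum of their squares thus has mean $(d-1)\eta$ and variance at most $Cd\eta^2$. By Chebyshev's inequality, it falls below half its mean with probability at most $C/d$. By Markov's inequality, the probability that this happens for more than half of the rotations is also at most $C/d$.

Hence the pool is $L_0$-regular on an event $\Omega\subseteq\Omega_1$ with $\mathbb P(\Omega^c)\le C/d$. We may assume $L\ge L_0$.

**The other pools contribute little.** Fix $\alpha\in[0,1)$ with $\Delta(\alpha)>0$, and let $u=u(\alpha)$. On $\Omega_1$, (8) gives $\operatorname{tr}J_\alpha\le Cd\eta u$.

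On any pool, $\operatorname{tr}J_\alpha\le\alpha V\le\kappa uV$. Since $I+qS\preceq I/p$,
$$V\le p^{-1}\big\langle\operatorname{tr}\big((S^\circ)^{-1}D^\circ\big)^2\big\rangle.$$
By (20), $(\mathbb EV^2)^{1/2}\le C\rho d^3\eta\kappa$. Now apply Cauchy–Schwarz on $\Omega_1^c$, with $c_0=c_1/4$ and $\kappa\le d+2$. Adding the contribution of $\Omega_1\setminus\Omega$, we get
$$\mathbb E[\operatorname{tr}J_\alpha;\Omega^c]\le C\eta u. \tag{21}$$

**Comparison with $\alpha$.** Let $Q=\mathbb E[G^*;\Omega]$. The conditional gain of $\hat\alpha$ is never negative, so Theorem 3 gives
$$\Delta(\hat\alpha)\ge(1-1/L)\,Q.$$

Put $\alpha'=\min(\alpha,1-1/L)$. Lemma 1 gives $G(\alpha)-G(\alpha')\le2(1-\alpha'/\alpha)\operatorname{tr}J_\alpha\le(2/L)\operatorname{tr}J_\alpha$. We use this on $\Omega$, and $G(\alpha)\le2\operatorname{tr}J_\alpha$ on $\Omega^c$. By (21) and $L\le d$,
$$\Delta(\alpha)\le Q+Cd\eta u/L. \tag{22}$$

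Since $\Delta(\alpha)>0$, we have $\mathbb E\,b(\alpha)\le2\,\mathbb E\operatorname{tr}J_\alpha\le Cd\eta u$. On $\Omega$, (8) and (10) hold with $L_0$ in place of $L$. Using $\kappa u\le1$, for $0<t\le1/2$ we obtain
$$Q\ge\mathbb E[G(tu);\Omega]\ge ct\,d\eta u-Ct^2\big(d\eta u+\mathbb E\,b(\alpha)\big).$$
A small constant $t$ gives $Q\ge cd\eta u$. Then (22) gives $\Delta(\alpha)\le(1+C/L)Q$, which proves (6).

On $\Omega$ we also have $G^*\ge cVh$ and $\beta\le C\eta\kappa\|\mathbf w^*\|^2$. Hence $Q\ge c(\eta/\kappa)\,d^2/(d+\|\mathbf w^*\|^2)$, which gives (7) in the original units. $\square$

### Proof of Theorem 2

By (2) and (3),
$$\Delta(\alpha)=\mathbb E\Big[2\alpha\operatorname{tr}D^2HS^{-1}S_\alpha^{-1}-\alpha^2\operatorname{tr}TD^2S^{-1}S_\alpha^{-2}-\alpha^2\|T^{1/2}S_\alpha^{-1}D\theta\|^2\Big]. \tag{23}$$
Let $\mu_4>1$ be the fourth moment of a coordinate. Then $\mathbb E(D^\circ)^2=\nu I$, where $\nu=(d-2+\mu_4)\eta/d$ lies between $c\eta$ and $C\eta$.

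By (F1), both $\|S^\circ-I\|$ and $\|T^\circ-I\|$ are at most $\eta^{1/4}$ outside an event of probability at most $4\exp(-d\eta^{-1/4})$. When these bounds hold, the three terms in (23) are, uniformly in $\alpha$,
$$2\alpha(1+q-\alpha+o(1))\operatorname{tr}(D^\circ)^2,\qquad\alpha^2(1+o(1))\operatorname{tr}(D^\circ)^2,\qquad\alpha^2(1+o(1))\|D^\circ\mathbf w^*\|^2.$$

On the exceptional event we use $HS_\alpha^{-1}\preceq2(I+TS^{-1})$ for all $\alpha$, and $S_\alpha\succeq S/3$ for $\alpha\le2/3$. The first term is then at most $\alpha P\|D^\circ\|^2$, where $P$ is a fixed polynomial in $d$ and the norms of $S^\circ$, $T^\circ$, $(S^\circ)^{-1}$ and $\hat\Sigma^{-1}$. For $\alpha\le2/3$, the other two are at most $\alpha^2(1+\|\mathbf w^*\|^2)P\|D^\circ\|^2$.

By (20), (F1) and Hölder's inequality, the expectation of $(1+P)\|D^\circ\|^2$ on the exceptional event is at most $C\eta d^C\exp(-d\eta^{-1/4}/2)=o(\eta)$. For an upper bound on $\Delta$, the last two terms can simply be dropped there. Hence, for all $\alpha\in[0,1)$,
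$$\frac{\Delta(\alpha)}\nu\le2(1+q)d\alpha-(3d+\|\mathbf w^*\|^2)\alpha^2+o(1)\big(d\alpha+\|\mathbf w^*\|^2\alpha^2\big),$$
with a matching lower bound for $\alpha\le2/3$.

The quadratic is largest at $\alpha_0=(1+q)d/(3d+\|\mathbf w^*\|^2)\le2/3$. At $\alpha=t\alpha_0$, the right side equals
$$(1+q)d\alpha_0\big(2t-t^2+o(1)(t+t^2)\big).$$
So $\Delta(\alpha)\ge\Delta(\alpha_0)$ forces $t=1+o(1)$, and in particular $\alpha\le3/4$. By Fatou's lemma $\Delta$ is upper semicontinuous, so its maximum is attained. Restoring the units gives (4). $\square$

## References

[1] Baranchik, A. J. (1973) Inadmissibility of Maximum Likelihood Estimators in Some Multiple Regression Problems with Three or More Independent Variables. *Annals of Statistics*, Vol. 1, pp. 312–321.

[2] Brown, L. D. (1990) An Ancillarity Paradox Which Appears in Multiple Linear Regression. *Annals of Statistics*, Vol. 18, pp. 471–493.

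[3] Cataltepe, Z. & Magdon-Ismail, M. (1997) Incorporating Test Inputs into Learning. *Advances in Neural Information Processing Systems 10*.

[4] Dang, H., Patil, P. & Rinaldo, A. (2026) Prediction-Only Distillation in Linear and Logistic Regression. arXiv:2607.15450.

[5] Dicker, L. H. (2013) Optimal Equivariant Prediction for High-Dimensional Linear Models with Arbitrary Predictor Covariance. *Electronic Journal of Statistics*, Vol. 7, pp. 1806–1834.

[6] Etemadi, N. (1985) On Some Classical Results in Probability Theory. *Sankhyā A*, Vol. 47, pp. 215–221.

[7] James, W. & Stein, C. (1961) Estimation with Quadratic Loss. *Proceedings of the Fourth Berkeley Symposium*, Vol. 1, pp. 361–379.

[8] Leiner, J., Duan, B., Wasserman, L. & Ramdas, A. (2021) Data Fission: Splitting a Single Data Point. arXiv:2112.11079.

[9] Li, X. & Fithian, W. (2021) Whiteout: When Do Fixed-X Knockoffs Fail? arXiv:2107.06388.

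[10] Rudelson, M. & Vershynin, R. (2009) Smallest Singular Value of a Random Rectangular Matrix. *Communications on Pure and Applied Mathematics*, Vol. 62, pp. 1707–1739.

[11] Rudelson, M. & Vershynin, R. (2015) Small Ball Probabilities for Linear Images of High-Dimensional Distributions. *International Mathematics Research Notices*, pp. 9594–9617.

[12] Vershynin, R. (2018) *High-Dimensional Probability*. Cambridge University Press.

[13] Yuval, O. & Rosset, S. (2023) Mixed Semi-Supervised Generalized-Linear-Regression with Applications to Deep-Learning and Interpolators. arXiv:2302.09526.
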